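# Change point analysis: the exact range of orders for the Hankel transform approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The orthogonally invariant Hankel transform of an $m\times m$ positive definite random matrix, and the change point test that Lukić and Milošević built on it, are defined for orders $\nu>(m-2)/2$. Known bounds from Dunkl theory allow $\nu\ge-1/2$. For fixed $m$ and real $\nu$, we determine how far the order can be lowered. The transform exists for every distribution if and only if $\nu\ge-\lfloor (m+1)^2/4\rfloor/(2m)$. With an isotropic Wishart weight of any shape, the permutation test is consistent against every change of the eigenvalue distribution at a fixed fraction of the sample if and only if $\nu\ge-(m+1)/4$. The latter condition is also necessary and sufficient for the null limit theorem to hold for every distribution. Below these thresholds we find the exact moment of the trace that is needed. The proofs rest on an estimate for Herz's Bessel function of any real order. It is uniform on the cone and is attained everywhere in local mean square.

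## 1 Introduction

Empirical integral transforms are a standard source of nonparametric change point tests. Hušková and Meintanis [7] used the characteristic function. For positive definite matrices, such as realized covariances of asset returns, Hadjicosta and Richards [4] introduced the orthogonally invariant Hankel transform. Lukić and Milošević turned it into a two-sample test [10] and a change point test [11], and later studied related scalar tests [12].

The transform has one parameter, its order $\nu$. In [4, 11] it must exceed $(m-2)/2$, the range in which Herz's Poisson integral [6] bounds the Bessel function $A_\nu$. This restriction tightens with the dimension. The value $\nu=1$ used in the simulations of [11] violates it from $m=4$ on.

The widest range known to us is $\nu\ge-1/2$. There $A_\nu$ is a Dunkl–Bessel function with nonnegative multiplicities [16], and such functions are bounded [15]. For $m=1$ this is the end of the range. For lower orders, Nakahama [14] gave bounds of polynomial growth. Finer information is available in special cases. Faraut and Travaglini [3] obtained asymptotics along rays with distinct eigenvalues. When $2\nu+1$ is a nonnegative integer, $A_\nu$ is an oscillatory integral over a Stiefel manifold, and uniform upper bounds for such integrals go back to Duistermaat, Kolk and Varadarajan [1].

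We show that the true limits are

$$\nu_m=-\frac1{2m}\Big\lfloor\frac{(m+1)^2}{4}\Big\rfloor\quad\text{for the transform},\qquad \nu_m^*=-\frac{m+1}{4}\quad\text{for the test}.$$

The admissible range therefore widens with the dimension. For $m\ge2$ the test remains valid at orders where the transform need not exist at every point.

| $m$ | 1 | 2 | 3 | 4 | 5 | 28 |
|---|---|---|---|---|---|---|
| $(m-2)/2$ | $-1/2$ | $0$ | $1/2$ | $1$ | $3/2$ | $13$ |
| $\nu_m$ | $-1/2$ | $-1/2$ | $-2/3$ | $-3/4$ | $-9/10$ | $-15/4$ |
| $\nu_m^*$ | $-1/2$ | $-3/4$ | $-1$ | $-5/4$ | $-3/2$ | $-29/4$ |

Our main tool is a two-sided estimate of $A_\nu$, obtained by asymptotic integration of a first-order system. This method is due to Rösler and de Jeu [17], and Langen [9] has obtained uniform upper bounds for the Dunkl kernel. Those results concern nonnegative multiplicities and a regular spectral parameter. Here one multiplicity may be negative and the spectral parameter is singular, so the components of the system decay at different rates. We find a path along which one component always decays most slowly, and we obtain the matching lower bound from a complex direction.

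Section 2 defines the statistic. Section 3 contains the estimate, the existence theorem and the null limit. Section 4 treats consistency, using a uniqueness lemma proved in the Appendix.

## 2 The test statistic

Fix $m\ge1$ and $\nu\in\mathbb R$, and put $\theta=\nu+(m+1)/2$. For a partition $\kappa$ with at most $m$ parts, let $C_\kappa$ be the zonal polynomial [13], and let
$$\Gamma_m(\theta;\kappa)=\pi^{m(m-1)/4}\prod_{j=1}^m\Gamma\big(\theta+\kappa_j-\tfrac{j-1}2\big).$$
The Bessel functions of one and two matrix arguments are
$$A_\nu(X)=\sum_\kappa\frac{C_\kappa(-X)}{|\kappa|!\,\Gamma_m(\theta;\kappa)},\qquad A_\nu(T,X)=\int_{O(m)}A_\nu(HTH'X)\,dH,\tag{1}$$
where $dH$ is the Haar probability measure. The series is entire in $\nu$ and in the eigenvalues of $X$. For no $\nu$ does it vanish identically.

**Definition 1.** The orthogonally invariant Hankel transform of a random matrix $X>0$ is $\tilde{\mathcal H}_{X,\nu}(T)=EA_\nu(T,X)$. We say that it *exists* if $E|A_\nu(T,X)|<\infty$ for every $T>0$.

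We have dropped the constant factor $\Gamma_m(\theta)$ used in [4, 11]. It does not affect the test, and it has poles at some negative orders.

Fix $a>(m-1)/2$ and $\gamma\in(0,1]$. Let $W$ be the Wishart law with density proportional to $(\det T)^{a-(m+1)/2}\operatorname{etr}(-T)$, and put $\Phi(X)=A_\nu(\cdot,X)$. By the bound (10) below, $\Phi$ is a continuous map into $L^2(W)$, whose norm we denote by $\|\cdot\|$. For independent observations $X_1,\dots,X_n$, let
$$\Phi_i=\Phi(X_i),\qquad t_k=\frac kn,\qquad S_k=\sum_{i\le k}\Phi_i-t_k\sum_{i\le n}\Phi_i.$$
The statistic of [11] is
$$\mathcal I_n=\max_{1\le k<n}\frac1n\big(t_k(1-t_k)\big)^{\gamma-1}\|S_k\|^2.\tag{2}$$
Its closed form in [11] corresponds to $a=\theta$, a choice available exactly when $\nu>-1$. Our results hold for every $a$.

The permutation $p$-value is the fraction of rearrangements of the sample whose statistic is at least $\mathcal I_n$. The test rejects when it is at most $\alpha\in(0,1)$.

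The map $\Phi$ depends only on eigenvalues. We therefore take as the null hypothesis $H_0$ that all $X_i$ have the same eigenvalue distribution, which includes the null hypothesis of [11].

For $p\ge0$, let $\mathcal P_p$ be the class of laws of $X>0$ with $E(\operatorname{tr}X)^p<\infty$. Thus $\mathcal P_0$ contains all laws. The letters $c,C$ denote positive constants that may depend on the fixed parameters, including $m$ and $\nu$, and $\asymp$ means equality up to such constants.

## 3 Asymptotic results

### 3.1 The size of the Bessel function

For $x\in\mathbb C^m$ put $f(x)=A_\nu\big(\tfrac14\operatorname{diag}(x_1^2,\dots,x_m^2)\big)$. On the chamber $\mathcal C=\{x_1\ge\dots\ge x_m\ge0\}$ define
$$\mathcal E_\nu(x)=\prod_{i=1}^m(1+x_i)^{-\nu-1/2}\prod_{i<j}\big(1+x_i+(-1)^{j-i}x_j\big)^{-1/2}.$$
Note that $\mathcal E_\nu(x)\asymp\mathcal E_\nu(y)$ when $|x-y|$ is bounded.

**Theorem 1.** *For every $m\ge1$ and $\nu\in\mathbb R$ there are $c,C,R>0$ such that, for all $x\in\mathcal C$,*
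$$|f(x)|\le C\,\mathcal E_\nu(x)\qquad\text{and}\qquad\int_{y\in\mathbb R^m,\ |y-x|\le R}f(y)^2\,dy\ge c\,\mathcal E_\nu(x)^2.$$

*Proof.* We first derive a differential system. Let $\mathcal R$ consist of the $m^2$ roots $e_i$ and $e_i\pm e_j$, $i<j$. Put $w_v=\nu+\frac12$ for $v=e_i$ and $w_v=\frac12$ for the other roots. With $\sigma_v$ the reflection in $v^\perp$, the Dunkl operators are
$$\mathcal D_\xi h(x)=\partial_\xi h(x)+\sum_{v\in\mathcal R}w_v\langle v,\xi\rangle\frac{h(x)-h(\sigma_vx)}{\langle v,x\rangle}.$$
For every $\nu$ they commute, preserve entire functions and are equivariant under signed permutations [15, Section 2.2].

Let $\mathbf 1=(1,\dots,1)$. For $\nu\ge-\frac12$, the function $\Gamma_m(\theta)f$ is the Dunkl–Bessel function with spectral parameter $\mathrm i\mathbf 1$ [16, Proposition 4.5]. That is, it is the average over $\epsilon\in\{\pm1\}^m$ of the Dunkl kernels, which satisfy $\mathcal D_\xi h=\mathrm i\langle\xi,\epsilon\rangle h$. Hence $\mathcal D_{e_j}^2f=-f$ for each $j$. By analytic continuation this identity holds for all $\nu$.

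Define the entire vector function $F=(F_\epsilon)$ by
$$F_\epsilon=\prod_{j=1}^m(1-\mathrm i\epsilon_j\mathcal D_{e_j})f.$$
Then $\sum_\epsilon F_\epsilon=2^mf$ and $\mathcal D_\xi F_\epsilon=\mathrm i\langle\xi,\epsilon\rangle F_\epsilon$. Also $F_\epsilon(\sigma^{-1}x)=F_{\sigma\epsilon}(x)$ for every signed permutation $\sigma$. Consequently
$$\partial_\xi F_\epsilon=\mathrm i\langle\xi,\epsilon\rangle F_\epsilon-\sum_{v\in\mathcal R}w_v\frac{\langle v,\xi\rangle}{\langle v,x\rangle}\,(F_\epsilon-F_{\sigma_v\epsilon}).\tag{3}$$

Call $x_1-x_2,\dots,x_{m-1}-x_m,x_m$ the *gaps* of $x$. Each $\langle v,x\rangle$ is a nontrivial combination of gaps with coefficients in $\{0,1,2\}$. Put $\rho=(m,\dots,1)$ and $\epsilon^*=(1,-1,1,\dots)$. When all gaps are at least 1,
$$\mathcal E_\nu(x)\asymp\prod_{v\not\perp\epsilon^*}\langle v,x\rangle^{-w_v}.\tag{4}$$

The rest of the proof has four steps. Step (I) proves the upper bound away from the walls of $\mathcal C$, and Step (II) extends it to the walls. Step (III) bounds the Euclidean norm $|F|$ from below, and Step (IV) transfers this bound to $f$.

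**Step (I).** Suppose that the gaps $g_1,\dots,g_m$ of $x$ are at least 1. For $1\le t\le\max_jg_j$, let $x(t)$ have gaps $\min(t,g_j)$. This path joins $\rho$ to $x$ and has at most $m$ linear pieces.

On one piece $[t_0,t_1]$ we have $x(t)=t\xi+u$. Here $\xi\ne0$ has gaps in $\{0,1\}$ and $u$ has gaps in $[0,t_0]$. For $v\not\perp\xi$,
$$b_v(t):=\frac{\langle v,\xi\rangle}{\langle v,x(t)\rangle}=\frac1{t+u_v},\qquad 0\le u_v\le2mt_0.$$
Let $\mathcal R(\xi,\epsilon)$ be the set of roots orthogonal to neither $\xi$ nor $\epsilon$, and put $\chi(\xi,\epsilon)=\sum_{v\in\mathcal R(\xi,\epsilon)}w_v$.

By (3), $V(t)=F(x(t))$ satisfies $V'=(\mathrm i\Lambda+D+N)V$. The matrices $\Lambda$ and $D$ are real and diagonal, with
$$\Lambda_\epsilon=\langle\xi,\epsilon\rangle,\qquad D_\epsilon=-\sum_{v\in\mathcal R(\xi,\epsilon)}w_vb_v=-\frac{\chi(\xi,\epsilon)}t+O\Big(\frac{t_0}{t^2}\Big).$$
The only possible nonzero entries of $N$ are $N_{\epsilon,\sigma_v\epsilon}=w_vb_v$ with $v\in\mathcal R(\xi,\epsilon)$. For these entries,
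$$\Lambda_\epsilon-\Lambda_{\sigma_v\epsilon}=2\langle v,\epsilon\rangle\langle v,\xi\rangle/|v|^2$$
is a nonzero integer. We can thus solve $\mathrm i(\Lambda Q-Q\Lambda)=N$ entry by entry, with $Q=O(1/t)$ and $Q'=O(1/t^2)$. Then $U=(I+Q)V$ satisfies
$$U'=(\mathrm i\Lambda+D)U+\big(Q'+Q(D+N)-DQ\big)V=(\mathrm i\Lambda+D)U+O(t^{-2})V.$$
Once $t$ exceeds a fixed constant, $|U|\asymp|V|$. Before that time, the system for $V$ has bounded coefficients on a bounded interval. Gronwall's inequality gives
$$|V(t_1)|\le C\,|V(t_0)|\,(t_1/t_0)^{-\min_\epsilon\chi(\xi,\epsilon)}.\tag{5}$$

We now compute the minimum. Let $\xi$ have $r$ positive coordinates. They form blocks of equal values, and each block is an interval of indices. Of the two roots $e_i\pm e_j$, only $e_i+\epsilon_i\epsilon_je_j$ fails to be orthogonal to $\epsilon$. It is orthogonal to $\xi$ exactly when $\xi_i=\xi_j=0$, or when $i,j$ lie in one block and $\epsilon_i\ne\epsilon_j$. If block $h$ carries $n_h^+$ plus signs and $n_h^-$ minus signs, then
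$$\chi(\xi,\epsilon)=r\Big(\nu+\frac12\Big)+\frac12\Big[\binom m2-\binom{m-r}2-\sum_hn_h^+n_h^-\Big].\tag{6}$$
The alternating vector $\epsilon^*$ is as balanced as possible on every interval. It therefore minimizes (6) on all pieces simultaneously.

On the piece, $\langle v,x(t)\rangle\asymp t$ if $v\not\perp\xi$, and $\langle v,x(t)\rangle$ is constant otherwise. By (4),
$$\mathcal E_\nu(x(t_1))/\mathcal E_\nu(x(t_0))\asymp(t_1/t_0)^{-\chi(\xi,\epsilon^*)}.\tag{7}$$
Multiplying (5) over the pieces yields $|F(x)|\le C\mathcal E_\nu(x)$.

**Step (II).** Let $x\in\mathcal C$ be arbitrary. The function $\zeta\mapsto F(x+\zeta\rho)$ is entire. The nonconstant coefficients of its system (3) are $w_v/(\zeta+\zeta_v)$, where $\zeta_v=\langle v,x\rangle/\langle v,\rho\rangle\ge0$.

Choose $r\in[1,2]$ at distance at least $1/(4m^2)$ from every $\zeta_v$. On the circle $|\zeta|=r$ the coefficients are bounded uniformly in $x$. The maximum principle, Gronwall's inequality along the circle and Step (I) give
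$$|F(x)|\le C|F(x+r\rho)|\le C\mathcal E_\nu(x).$$
This proves the upper bound.

**Step (III).** Let $\mathcal R_1$ consist of the roots $e_i$ and $e_i+e_j$. For $u\in\mathbb R^m$ put $d(u)=\min_{v\in\mathcal R_1}|\langle v,u\rangle|$. For $s\ge0$ with $d(u)+s>0$, put $z=u-\mathrm is\mathbf 1$ and, using principal powers,
$$Y(u,s)=e^{-\mathrm i\langle\mathbf 1,z\rangle}\prod_{v\in\mathcal R_1}\big(\mathrm i\langle v,z\rangle\big)^{w_v}\,F(z).$$
If $\epsilon=\mathbf 1$, or if $\xi$ is a multiple of $\mathbf 1$, the roots $e_i-e_j$ drop out of (3). In both cases the derivative with respect to $z$ is
$$\partial_\xi Y_\epsilon=\mathrm i\langle\xi,\epsilon-\mathbf 1\rangle Y_\epsilon+\sum_{v\in\mathcal R_1}w_v\frac{\langle v,\xi\rangle}{\langle v,z\rangle}Y_{\sigma_v\epsilon}.\tag{8}$$
By continuity, (8) also holds where $z_i=z_j$.

Taking $\xi=-\mathrm i\mathbf 1$ gives
$$\partial_sY_\epsilon=(\langle\mathbf 1,\epsilon\rangle-m)Y_\epsilon+(BY)_\epsilon,$$
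where $B_{\mathbf 1\mathbf 1}=0$ and $B$ has operator norm at most $b=C/(d(u)+s)$. Let $\tilde Y$ collect the components with $\epsilon\ne\mathbf 1$. For these, $\langle\mathbf 1,\epsilon\rangle-m\le-2$. Hence
$$\tfrac12\partial_s|Y|^2\le-2|\tilde Y|^2+2b|Y||\tilde Y|\le-|\tilde Y|^2+b^2|Y|^2,\qquad|\partial_sY_{\mathbf 1}|\le b|\tilde Y|.$$

Suppose that $\delta=d(u)+s_0\ge1$, so that $\int_{s_0}^\infty b^2\,ds\le C/\delta$. The first inequality gives
$$\sup_{s\ge s_0}|Y|^2+\int_{s_0}^\infty|\tilde Y|^2\,ds\le C|Y(u,s_0)|^2.$$
By the second inequality and Cauchy–Schwarz, $\ell(u)=\lim_{s\to\infty}Y_{\mathbf 1}(u,s)$ exists, and
$$|Y_{\mathbf 1}(u,s_0)-\ell(u)|\le C\delta^{-1/2}|Y(u,s_0)|.\tag{9}$$

The limit does not depend on $u$. Indeed, taking $s_0=1$ shows that $Y$ is bounded for $s\ge1$ and $u$ in a compact set. There (8) with $\epsilon=\mathbf 1$ gives $\nabla_uY_{\mathbf 1}=O(1/s)$. Write $\ell$ for the common value.

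Now let all gaps of $x$ be at least $L\ge1$. Apply (9) with $s_0=0$ and $u=(\epsilon_jx_j)_j$. Then $d(u)\ge L$, $F_{\mathbf 1}(u)=F_\epsilon(x)$ and $|F(u)|=|F(x)|$.

If $\ell=0$, we obtain $|F_\epsilon(x)|\le CL^{-1/2}|F(x)|$ for every $\epsilon$. For large $L$ this forces $F(x)=0$, so $f$ vanishes on an open subset of $\mathbb R^m$. That is impossible, and hence $\ell\ne0$.

Taking $\epsilon=\epsilon^*$ and $L=1$ in the same application of (9), and using (4), we find
$$0<|\ell|\le C|Y(u,0)|\le C|F(x)|/\mathcal E_\nu(x).$$
So $|F(x)|\ge c\,\mathcal E_\nu(x)$ whenever all gaps of $x$ are at least 1.

**Step (IV).** Let $x\in\mathcal C$ and $\bar x=x+L\rho$, with $L\ge2\pi$. On the cube $\bar x+[0,\pi]^m$, all denominators in (3) are at least $L/2$. So the vector with components $e^{-\mathrm i\langle\epsilon,y\rangle}F_\epsilon(\bar x+y)$ differs from $F(\bar x)$ by $O(|F(\bar x)|/L)$. Therefore
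$$2^mf(\bar x+y)=\sum_\epsilon e^{\mathrm i\langle\epsilon,y\rangle}F_\epsilon(\bar x)+O\big(|F(\bar x)|/L\big),\qquad y\in[0,\pi]^m.$$
The exponentials are orthogonal on $[0,\pi]^m$. For a sufficiently large fixed $L$, the integral of $f^2$ over the cube is thus at least $c|F(\bar x)|^2\ge c\,\mathcal E_\nu(x)^2$. The cube lies within a bounded distance of $x$. ∎

### 3.2 Existence of the transform

**Theorem 2.** *Let $\nu\in\mathbb R$ and $p\ge0$. The transform of order $\nu$ exists for every law in $\mathcal P_p$ if and only if*
$$\nu\ge\nu_m-\frac{2p}m.$$
*Otherwise it fails to exist for some law in $\mathcal P_p$ that has a density. Moreover, $A_\nu$ is bounded on the positive definite cone if and only if $\nu\ge\nu_m$.*

*Proof.* Put $\beta=\frac m2(\nu_m-\nu)$ and $\beta_+=\max(\beta,0)$. In (6) we have $\sum_hn_h^+n_h^-\le\lfloor r^2/4\rfloor$. Since $r+\binom r2-\lfloor r^2/4\rfloor=\lfloor(r+1)^2/4\rfloor$, this gives
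$$\chi(\xi,\epsilon^*)\ge r\Big(\nu-\nu_r+\frac{m-r}2\Big).$$
The number $\nu_r$ equals $-(r+2)/8$ for even $r$, and $-(r+2)/8-1/(8r)$ for odd $r$. Thus $\nu_r-\nu_{r+1}\le\frac14$, and
$$\chi(\xi,\epsilon^*)\ge r(\nu-\nu_m)\ge-2\beta_+.$$
Applying (7) along the path to $x+\rho$ gives $\mathcal E_\nu(x)\le C(1+x_1)^{2\beta_+}$. By Theorem 1 and (1),
$$|A_\nu(T,X)|\le C(1+\operatorname{tr}T\,\operatorname{tr}X)^{\beta_+}.\tag{10}$$
Since $A_\nu(I,X)=A_\nu(X)$, both sufficiency statements follow.

Conversely, let $\beta>p$. Exactly $\lfloor(m-1)^2/4\rfloor$ pairs $i<j$ have $j-i$ even, so $\mathcal E_\nu(t\mathbf 1)\asymp t^{2\beta}$ for $t\ge1$. By the lower bound in Theorem 1, for each large $l$ there is an open ball of positive definite matrices on which $\operatorname{tr}X\asymp2^l$ and $|A_\nu(X)|\ge c2^{l\beta}$. In particular, $A_\nu$ is unbounded.

Mix the uniform laws on these balls with weights proportional to $2^{-l\beta}$. The mixture belongs to $\mathcal P_p$, and $E|A_\nu(I,X)|=\infty$. ∎

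### 3.3 The null distribution

The statistic averages over $T$, and the Wishart law gives little mass to nearly equal eigenvalues. This lowers the threshold. Put $\eta=\frac m2(\nu_m^*-\nu)$ and $\eta_+=\max(\eta,0)$.

**Lemma 1.** *We have $\|\Phi(X)\|\le C(1+\operatorname{tr}X)^{\eta_+}$ for all $X>0$, and $\|\Phi(rI)\|\ge cr^\eta$ for all large $r$.*

*Proof.* By Jensen's inequality and the orthogonal invariance of $W$,
$$\|\Phi(X)\|^2\le\int A_\nu(X^{1/2}TX^{1/2})^2\,dW(T).$$
Let $y_1>\dots>y_m$ be the eigenvalues of $X^{1/2}TX^{1/2}$, and put $x_i=2\sqrt{y_i}$. Since $-2\nu_m^*-1=(m-1)/2$,
$$\mathcal E_{\nu_m^*}(x)^2\le\prod_{i<j}\frac{\sqrt{(1+x_i)(1+x_j)}}{1+x_i-x_j}\le\prod_{i<j}\frac{x_i}{x_i-x_j}\le\prod_{i<j}\frac{2y_i}{y_i-y_j}.$$
Moreover,
$$\mathcal E_\nu(x)^2\le C(1+\operatorname{tr}X)^{2\eta_+}\operatorname{etr}(T/2)\,\mathcal E_{\nu_m^*}(x)^2.$$
Up to a constant, the factor $\operatorname{etr}(T/2)$ only rescales $W$. It therefore suffices to bound $E\prod_{i<j}y_i/(y_i-y_j)$ for a Wishart matrix of shape $a$, uniformly in its scale matrix $\Sigma$.

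The ordered eigenvalues of such a matrix have density
$$\psi(y)\prod_iy_i^{a-(m+1)/2}\prod_{i<j}(y_i-y_j),\qquad\psi(y)=c_\Sigma\int_{O(m)}\operatorname{etr}\big(-\Sigma H\operatorname{diag}(y)H'\big)\,dH,$$
and $\psi$ decreases in each coordinate. The expectation in question is
$$\int_{y_1>\dots>y_m>0}\psi(y)\prod_iy_i^{a-(m+1)/2}\prod_{i<j}y_i\;dy.$$
Substitute $z_i=2^{-i}y_i$. Then $z$ is ordered, $\psi(y)\le\psi(z)$, and $y_i\le2^{i+1}(z_i-z_j)$ for $i<j$. The integrand is thus at most a constant times the eigenvalue density at $z$, with a constant depending only on $m$ and $a$. This proves the upper bound.

For the lower bound, fix a closed ball $K$ in the interior of $\mathcal C$. The eigenvalues of $2T^{1/2}$ have a density bounded below on $K$, so
$$\|\Phi(rI)\|^2\ge c\,r^{-m/2}\int_{\sqrt rK}f(x)^2\,dx.$$
For large $r$, the set $\sqrt rK$ contains at least $cr^{m/2}$ disjoint balls of radius $R$. On this set $\mathcal E_\nu\asymp r^\eta$. Theorem 1 completes the proof. ∎

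The next laws supply the remaining counterexamples.

**Example 1.** Let $\eta>0$ and $q>0$. By Lemma 1 and continuity, for each large $l$ there is a small ball around $2^lI$ on which $\operatorname{tr}X\asymp2^l$ and $\|\Phi(X)\|\asymp2^{l\eta}$. Let $G_q$ be the mixture of the uniform laws on these balls, with weights proportional to $2^{-lq}$. It has a density, belongs to $\mathcal P_p$ for all $p<q$, and satisfies
$$G_q(\|\Phi\|>z)\asymp z^{-q/\eta}\quad\text{for large }z.\tag{11}$$

We also need a standard maximal inequality. Let $S_k^\pi$ be computed from a uniformly permuted sample, let $E^\pi$ denote expectation over the permutation, and put $s_n^2=n^{-1}\sum_i\|\Phi_i\|^2$. The sequence $S_k^\pi/(n-k)$ is a martingale, and $E^\pi\|S_k^\pi\|^2\le ks_n^2$. Doob's inequality gives $E^\pi\max_{k\le l}\|S_k^\pi\|^2\le16ls_n^2$ for $l\le n/2$. Summing over dyadic blocks and using time reversal, we obtain for $0<\delta\le\frac12$
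$$E^\pi\max_{k:\ \min(t_k,1-t_k)\le\delta}\frac1n\big(t_k(1-t_k)\big)^{\gamma-1}\|S_k^\pi\|^2\le C\delta^\gamma s_n^2.\tag{12}$$

**Theorem 3.** *Let $\nu\in\mathbb R$ and $p\ge0$.*

*(a) Suppose that $\nu\ge\nu_m^*-p/m$, that $H_0$ holds, and that $X_1$ has a fixed law in $\mathcal P_p$. Then*
$$\mathcal I_n\xrightarrow{d}\sup_{0<t<1}\big(t(1-t)\big)^{\gamma-1}\sum_j\lambda_jB_j(t)^2<\infty.$$
*Here $B_j$ are independent Brownian bridges and $\lambda_j$ are the eigenvalues of the covariance operator of $\Phi_1$.*

*(b) If $\nu<\nu_m^*-p/m$, there is a law in $\mathcal P_p$ with a density such that $\mathcal I_n\to\infty$ in probability for i.i.d. observations from it.*

Up to our normalization, the limit in (a) is that of [11, Theorem 1], with the diagonal term there read as $E\|\Phi_1\|^2$.

*Proof.* The condition in (a) says that $p\ge2\eta$. The $\Phi_i$ are i.i.d., and $E\|\Phi_1\|^2<\infty$ by Lemma 1. The invariance principle in Hilbert space [8] gives the convergence of the maximum restricted to $\delta<t_k<1-\delta$.

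By exchangeability and (12), the maximum over the remaining $k$ has expectation at most $C\delta^\gamma E\|\Phi_1\|^2$. Letting $\delta\to0$ proves the convergence. The limit is finite by (12) with $\delta=\frac12$ and Fatou's lemma.

For (b), take $G_q$ with $p<q<2\eta$. By (11), $n^{-1/2}\max_i\|\Phi_i\|\to\infty$ in probability. With $S_0=S_n=0$ we have $\Phi_i-\Phi_1=S_i-S_{i-1}-S_1$. Hence $\max_i\|\Phi_i-\Phi_1\|\le3\sqrt{n\mathcal I_n}$, and (b) follows. ∎

## 4 Power of the test

Fix $\tau\in(0,1)$. Under the alternative $(P,Q)$, the first $\lfloor\tau n\rfloor$ observations have law $P$ and the others have law $Q$, where $P$ and $Q$ have different eigenvalue distributions.

**Theorem 4.** *Let $\nu\in\mathbb R$, $p\ge0$ and $\alpha,\tau\in(0,1)$. The power of the permutation test tends to 1 against every alternative with $P,Q\in\mathcal P_p$ if and only if*
$$\nu\ge-\frac{m+1}4-\frac{2p}m.$$
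*Otherwise there is an alternative with densities and with $P,Q\in\mathcal P_p$ against which the upper limit of the power is less than 1.*

*Proof.* The condition says that $p\ge\eta$. Step (I) proves that it is sufficient. Step (II) constructs an alternative under which one central observation dominates the sample with probability bounded below. Step (III) shows that the test then accepts.

**Step (I).** Let $p\ge\eta$. By Lemma 1, $\|\Phi\|$ is integrable under $P$ and $Q$. By Lemma 2 of the Appendix, $\Delta=\int\Phi\,d(P-Q)$ is nonzero. The law of large numbers gives $S_{\lfloor\tau n\rfloor}/n\to\tau(1-\tau)\Delta$. Hence $\mathcal I_n\ge cn$ with probability tending to 1.

Integrability also gives
$$s_n^2\le\max_i\|\Phi_i\|\cdot\frac1n\sum_i\|\Phi_i\|=o_P(n).$$
By (12) and Markov's inequality, the $p$-value is at most $Cs_n^2/\mathcal I_n=o_P(1)$.

**Step (II).** Let $p<q<\eta$ and $b=q/\eta\in(0,1)$. Choose compactly supported laws $P_0,Q_0$ with densities and different eigenvalue distributions. Put
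$$P=\tfrac12(G_q+P_0),\qquad Q=\tfrac12(G_q+Q_0),\qquad Z_i=\|\Phi_i\|.$$
By (11), $\Pr(Z_i>z)\asymp z^{-b}$ for large $z$. Since $b<1$, we have $E\min(1,Z_i/z)\le Cz^{-b}$ for all $z>0$.

The function $h(t)=t^{(\gamma-1)/2}(1-t)^{(\gamma+1)/2}$ is strictly decreasing on $(0,1)$, and (2) can be written as
$$\sqrt{n\mathcal I_n}=\max_k\Big\|h(t_k)\sum_{i\le k}\Phi_i-h(1-t_k)\sum_{i>k}\Phi_i\Big\|.\tag{13}$$
For every $k$, the coefficient of $\Phi_i$ has modulus at most $a_i=h\big(\min(i,n+1-i)/n\big)$. For $n\ge3$ we have $a_i\ge h_0:=h(2/3)$. Since $h(t)\le t^{-1/2}$, we also have $\sum_ia_i^b\le Cn$. For a large fixed $M$, it follows that
$$\Pr\Big(\sum_ia_iZ_i>Mn^{1/b}\Big)\le\sum_iE\min\Big(1,\frac{a_iZ_i}{Mn^{1/b}}\Big)\le CM^{-b}\le\frac12.$$

Fix $\alpha/2<u_0<u_1<1/2$. Choose $\delta\in(0,h_0)$ so small that
$$h(u_0)(1-\delta/h_0)>h(u_1)+\delta.\tag{14}$$
For $u_1n\le i\le(1-u_1)n$, consider the event
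$$\Omega_i=\Big\{Z_i>\delta^{-1}Mn^{1/b},\quad\sum_{l\ne i}a_lZ_l\le Mn^{1/b}\Big\}.$$
These events are disjoint because $\delta<h_0$. By independence, each has probability at least $c/n$ for large $n$. The probability of their union is therefore bounded away from zero.

**Step (III).** On $\Omega_i$, formula (13) gives $\sqrt{n\mathcal I_n}\le(h(u_1)+\delta)Z_i$.

Put $k=\lfloor u_0n\rfloor$, and take any permutation that moves $X_i$ into the first $k$ or the last $k$ places. Evaluate (13) at the split $k$ or $n-k$, respectively. The permuted statistic satisfies
$$\sqrt{n\mathcal I_n^\pi}\ge h(t_k)\Big(Z_i-\sum_{l\ne i}Z_l\Big)\ge h(u_0)(1-\delta/h_0)Z_i.$$
By (14), it exceeds the observed statistic. The $p$-value is thus at least $2k/n$, which exceeds $\alpha$ for large $n$. So the test accepts on the union of the $\Omega_i$. ∎

Taking $p=0$ and $a=\theta$ settles the question for the closed-form statistic of [11].

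**Corollary 1.** *Let $\nu>-1$ and $a=\nu+(m+1)/2$. The permutation test is consistent against every alternative $(P,Q)$ exactly in the following cases: $m=1$ and $\nu\ge-1/2$; $m=2$ and $\nu\ge-3/4$; or $m\ge3$.*

## Conclusion

Under a finite $p$th moment of the trace, the order of the Hankel transform can be lowered to $\nu_m-2p/m$ for existence of the transform, to $\nu_m^*-p/m$ for the null limit, and to $\nu_m^*-2p/m$ for consistency. Each endpoint is included, and each property fails at every lower order, even for laws with densities.

Our constants are not uniform in $m$, and the results do not identify the most powerful order within the admissible range. For $\nu\le-1$ the statistic is given by an integral, and it would be useful to find a weight that makes it explicit.

## Appendix

The uniqueness proof in [4] integrates against a Wishart law of shape $\theta$, which does not exist for $\nu\le-1$. We raise the shape and then invert a convolution on the cone.

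Let $d^*Y=(\det Y)^{-(m+1)/2}dY$ be the invariant measure. Let $L_{jj}(Y)$ be the diagonal entries of the lower Cholesky factor of $Y$. For $\lambda\in\mathbb R^m$, the spherical functions are
$$\phi_\lambda(Y)=\int_{O(m)}\prod_{j=1}^mL_{jj}(HYH')^{2\mathrm i\lambda_j+(2j-m-1)/2}\,dH.$$
We use three standard facts [2, Chapter XIV], [5, Chapter IV].

- $|\phi_\lambda|\le1$.
- $\int\phi_\lambda(BHYH'B')\,dH=\phi_\lambda(BB')\phi_\lambda(Y)$ for invertible $B$.
- A finite, signed, orthogonally invariant measure on the open cone that annihilates all $\phi_\lambda$ is zero.

**Lemma 2.** *Let $\nu\in\mathbb R$, and let $\|\Phi\|$ be integrable under $P$ and $Q$. If $\int\Phi\,dP=\int\Phi\,dQ$ in $L^2(W)$, then $P$ and $Q$ have the same eigenvalue distribution.*

*Proof.* Let $\mu$ be the average of $P-Q$ over orthogonal conjugations. Then $\int\Phi\,d\mu=0$, and we must show that $\mu=0$.

Fix a positive integer $j$ with $\theta+j\ge a$. Integrating (1) term by term and applying Kummer's formula [4, (2.17)–(2.18) in arXiv:1903.02653] gives, for $S>0$,
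$$\int_{T>0}A_\nu(TX)(\det T)^{\nu+j}\operatorname{etr}(-S^{-1}T)\,dT=\Gamma_m(\theta+j)(\det S)^{\theta+j}g(SX),$$
where
$$g(Y)=\operatorname{etr}(-Y)\sum_{\kappa_1\le j}\frac{[-j]_\kappa\,C_\kappa(Y)}{|\kappa|!\,\Gamma_m(\theta;\kappa)},\qquad[-j]_\kappa=\prod_i\Big(-j-\frac{i-1}2\Big)_{\kappa_i}.$$
The integrated series converges absolutely for every $\nu$, because $\Gamma_m(\theta+j;\kappa)/\Gamma_m(\theta;\kappa)$ is a polynomial in $\theta$ and $\kappa$. Kummer's formula extends to the poles of $\Gamma_m(\theta)$ by continuity. The polynomial in $g$ is nonzero, as its term $\kappa=(j,\dots,j)$ shows.

For $0<S<2I$, the function $(\det T)^{\nu+j}\operatorname{etr}(-S^{-1}T)$, divided by the density of $W$, lies in $L^2(W)$. Pairing it with $\int\Phi\,d\mu$ and using the invariance of $\mu$, we get
$$\int g(X^{1/2}SX^{1/2})\,d\mu(X)=0.\tag{15}$$
The left side is real analytic in $S>0$, so (15) holds for all $S>0$.

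Apply the invariant operator $(\det S)^l\det(\partial_S)^l$ to (15), where $l$ is a large integer. Differentiation under the integral is justified by the factor $\operatorname{etr}(-SX)$. We obtain (15) with $g$ replaced by
$$g_l(Y)=(\det Y)^l\det(\partial_Y)^lg(Y)=(\det Y)^l\,\Pi(Y)\operatorname{etr}(-Y).$$
Here $\Pi$ is an orthogonally invariant polynomial. It is nonzero, since its top-degree part agrees up to sign with that of the polynomial in $g$.

For large $l$, the function $g_l$ is integrable with respect to $d^*Y$. Written in Cholesky coordinates, the integral $\hat g_l(\lambda)=\int g_l\phi_\lambda\,d^*Y$ is holomorphic near $\mathbb R^m$. By the third fact it is not identically zero, so it is nonzero on a dense subset of $\mathbb R^m$.

Integrate the identity for $g_l$ against $\phi_\lambda(S)\,d^*S$. Fubini's theorem and the second fact give
$$\hat g_l(\lambda)\int\phi_\lambda(X^{-1})\,d\mu(X)=0.$$
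By continuity, the last integral vanishes for every $\lambda\in\mathbb R^m$. The third fact, applied to the image of $\mu$ under inversion, gives $\mu=0$. ∎
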